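# THE RESOLUTION OF RECURSIVE ESTIMATES OF DISTRIBUTIONAL FIX-POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Started at a point mass, the recursion of Embrechts and Walk for $S\stackrel d=\Psi\circ S$ turns $n$ independent copies of $\Psi$ into a step function with up to $2^n$ jumps. We ask how short an interval may be before the increments of this function cease to be accurate. Let $\Psi$ be increasing, bi-Lipschitz and contracting on average, with a transition density and under logarithmic moment conditions. For all gains that tend to zero and have divergent sum, the total variation error of the difference quotients with step $h$ is asymptotically the total size of the jumps exceeding $h$. This quantity does not depend on the law of $\Psi$. For gains $1/(n+1)$ it has a cutoff with Gaussian profile at $\log(1/h)=\frac12\log^2n$. For a constant gain $\alpha$, the stationary estimate has a density exactly when the binary entropy of $\alpha$ exceeds $\alpha$ times the Lyapunov exponent. Under boundedness assumptions, but without smoothness assumptions, averaged difference quotients estimate the density of a perpetuity at rate $n^{-1/2}$. For waiting times in a GI/G/1 queue with absolutely continuous increments and power gains, a staircase replaces the cutoff.

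RANDOM EQUATION; STOCHASTIC APPROXIMATION; DENSITY ESTIMATION; ENTROPY; CUTOFF; ABSOLUTE CONTINUITY; PERPETUITY; WAITING TIME

AMS SUBJECT CLASSIFICATION: PRIMARY 62L20; SECONDARY 60H25; 62G07; 28A80; 60K25

## 1. Introduction

Let $\Psi$ be a random nondecreasing map, and let $\pi$ be the law of a solution of

$$S\stackrel d=\Psi\circ S,\qquad S\text{ and }\Psi\text{ independent}.\tag{1}$$

Embrechts and Walk (2000) estimate $\pi$ from copies $\Psi_1,\Psi_2,\dots$ of $\Psi$ by a recursion with gains $\alpha_n\in(0,1)$. Written for measures, with their suggested starting value and a shift of the index, it is

$$\mu_0=\delta_0,\qquad \mu_n=(1-\alpha_n)\mu_{n-1}+\alpha_n\,\mu_{n-1}\circ\Psi_n^{-1}.\tag{2}$$

Under a contraction condition they prove almost sure $L_1$-convergence of the distribution functions $R_n$ of $\mu_n$. They also obtain the optimal order of $L_2$-convergence by averaging.

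These norms do not see a striking feature of (2): every step can double the number of atoms. To find out whether all these atoms carry information, put

$$\Delta_h\mu(t):=\frac{\mu((t,t+h])}{h},\qquad D_n(h):=\frac12\int|\Delta_h\mu_n(t)-\Delta_h\pi(t)|\,dt .$$

Thus $\Delta_h\mu_n$ is the difference quotient of $R_n$, and $0\le D_n(h)\le1$. For the empirical distribution function of $n$ direct observations of $S$, difference quotients estimate a density consistently in $L_1$ only if $nh\to\infty$ (Devroye (1983)). What replaces the scale $1/n$ for the recursive estimate?

For bi-Lipschitz maps with a transition density, under the conditions (A) and (B) below, the answer depends on the gains alone. Theorem 1 determines $D_n(h)$ up to $o(1)$, uniformly in $h$, for all vanishing gains with divergent sum. For power gains, $\log(1/h)$ may grow up to the sum of the binary entropies of the gains. Theorem 2 gives the critical constant gain at which the stationary estimate loses its density. Theorem 3 shows that waiting times behave differently. Theorem 4 obtains the parametric rate under additional boundedness assumptions.

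Recursions of type (2) also occur in distributional temporal difference learning. See Rowland et al. (2018) for a discretized version, Peng, Zhang and Zhang (2024) for Wasserstein bounds, and Peng and Zhang (2026) for inference from averaged iterates. We know of no earlier study of the smallest scale on which the iterates are accurate.

Several of the ideas used here come from other fields. The measure $\mu_n$ is the law of a random subproduct, an object studied in finite groups by Erdős and Rényi (1965). Discarding heavy atoms before computing a second moment is the method of channel resolvability (Han and Verdú (1993)) and of cutoff at entropic times (Bordenave, Caputo and Salez (2018), Hermon and Olesker-Taylor (2021)).

The work closest to Theorem 2 is Peres, Simon and Solomyak (2006), who compare entropy and Lyapunov exponent for affine maps with random errors, including the critical case; see also Jordan, Pollicott and Simon (2007). We follow their method of truncated collision probabilities, but our maps need be neither affine nor $C^1$. The critical case therefore requires another argument, which uses an entropy identity in the spirit of Feng and Hu (2009).

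Root-$n$ density estimates that exploit convolution structure go back to Frees (1994); see Giné and Mason (2007) and Schick and Wefelmeyer (2007). In Theorem 4 the bandwidth may be smaller than every power of $1/n$.

## 2. Results on resolution

Throughout, the $\Psi_n$ are independent. They map a closed interval $\mathbb I\ni0$ into itself and are jointly measurable. We write $|V|$ for Lebesgue measure and $\|\cdot\|$ for the variation norm, which for densities is the $L_1$-norm. Let $\ell$ and $L$ be the infimum and supremum of the difference quotients of $\Psi$. Except in the second application we assume the following.

**(A)** $0<\ell\le L<\infty$, $\ E|\log\ell|+E|\log L|+E\log^+|\Psi(0)|<\infty$, and $E\log L<0$.

**(B)** There is a nonincreasing integrable function $\beta$ on $[0,\infty)$ such that

$$P[\Psi(x)\in V]\le e^u|V|+\beta(u)\qquad\text{for all }x\in\mathbb I,\ u\ge0\text{ and Borel sets }V.$$

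Under (A), the iterates $\Psi_1\circ\dots\circ\Psi_j(x)$ converge a.s. to a limit that does not depend on $x$, and its law $\pi$ is the unique solution of (1) (Elton (1990)). Under (B), the kernel $T(x,V):=P[\Psi(x)\in V]$ has a jointly measurable density $p(x,y)$, and $\pi$ has a density $f$. Every bounded transition density satisfies (B).

Write $\psi^1=\psi$, and $\psi^0$ for the identity. For $\sigma\in\{0,1\}^n$ and $k\le n$ put

$$X_k^\sigma:=\Psi_k^{\sigma_k}\circ\dots\circ\Psi_1^{\sigma_1}(0),\qquad w(\sigma):=\prod_{k=1}^n\alpha_k^{\sigma_k}(1-\alpha_k)^{1-\sigma_k}.$$

By induction,

$$\mu_n=\sum_\sigma w(\sigma)\,\delta_{X_n^\sigma}.\tag{3}$$

Let $\varepsilon_1,\varepsilon_2,\dots$ be Bernoulli variables with means $\alpha_1,\alpha_2,\dots$, independent of each other and of the maps. Set

$$J_n:=-\log w(\varepsilon_1,\dots,\varepsilon_n),\qquad G_n(h):=\sum_{\sigma:\,w(\sigma)\ge h}w(\sigma)=P[J_n\le\log(1/h)].$$

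The points in (3) are a.s. distinct, by (7) below. So $G_n(h)$ is the total size of those jumps of $R_n$ that are at least $h$.

**Theorem 1.** *Assume (A), (B), $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then*

$$E\sup_{h>0}|D_n(h)-G_n(h)|\longrightarrow0 .$$

*In particular, if $h_n\to0$, then $\|\Delta_{h_n}\mu_n-f\|\to0$ in probability if and only if $G_n(h_n)\to0$.*

Let $H(\alpha):=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$, and let $\mathcal N$ be the standard normal distribution function. The mean and variance of $J_n$ are

$$H_n:=\sum_{k\le n}H(\alpha_k),\qquad s_n^2:=\sum_{k\le n}\alpha_k(1-\alpha_k)\log^2\frac{1-\alpha_k}{\alpha_k}.$$

**Corollary 1.** *Assume (A) and (B), and let $c>0$.*

a) *If $\alpha_n\sim cn^{-a}$ with $0<a\le1$, then*

$$E\sup_{h>0}\Big|D_n(h)-\mathcal N\Big(\frac{\log(1/h)-H_n}{s_n}\Big)\Big|\longrightarrow0 .$$

*For $a=1$ one has $H_n\sim\frac c2\log^2n$ and $s_n^2\sim\frac c3\log^3n$. For $a<1$ one has $H_n\sim\frac{ca}{1-a}n^{1-a}\log n$ and $s_n^2\sim\frac{ca^2}{1-a}n^{1-a}\log^2n$.*

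b) *If $\alpha_n\sim c/(n\log n)$ and $x>0$, then $D_n(n^{-x})\to P[\mathcal D\le x]$ in mean, where $Ee^{-s\mathcal D}=\exp\big(-c\int_0^1(1-e^{-su})u^{-1}du\big)$.*

*Proof.* The variable $J_n$ is $-\sum_{k\le n}\log(1-\alpha_k)$ plus the sum of the independent terms $\varepsilon_k\log((1-\alpha_k)/\alpha_k)$. In a) these terms are $O(\log n)=o(s_n)$, so Lindeberg's theorem applies. In b) the constant is $O(\log\log n)$, and

$$\log Ee^{-sJ_n/\log n}=-\sum_{k\le n}\alpha_k(1-e^{-s\log k/\log n})+o(1)\longrightarrow\log Ee^{-s\mathcal D}.$$

The law of $\mathcal D$ is continuous. Now apply Theorem 1. □

For $\alpha_n=1/(n+1)$ one has $H_n=\frac12\log^2n+O(\log n)$. Hence

$$D_n(h_n)\to\mathcal N(z)\quad\text{in mean when}\quad\log(1/h_n)=\tfrac12\log^2n+z\big(\tfrac13\log^3n\big)^{1/2}.$$

In b) there is no cutoff, and the profile is itself the law of a perpetuity (Vervaat (1979)).

Condition (B) cannot simply be omitted. Take $\Psi(t)=(U+t)/2$ with $U$ uniform on $\{0,1\}$, and $\alpha_n=1/(n+1)$. Then $\pi$ is uniform on $[0,1]$, but all except $o(1)$ of the mass of $\mu_n$ lies on $O(2^{2\log n})$ points. So $D_n(n^{-2})\to1$, although $G_n(n^{-2})\to0$.

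Next let the gain be a constant $\alpha\in(0,1)$. Then $\mu_n$ converges in distribution, for the weak topology, to a random probability measure $\nu$, the stationary estimate. It is constructed in Section 4. Since $S$ has a density, $\Psi$ is a.s. differentiable at $S$, and the Lyapunov exponent

$$\chi:=-E\log\Psi'(S)$$

lies in $(0,\infty)$. Write $B(x,h):=[x-h,x+h]$.

**Theorem 2.** *Assume (A), (B) and $\alpha_n\equiv\alpha$. If $H(\alpha)>\alpha\chi$, then $\nu$ is a.s. absolutely continuous. If $H(\alpha)\le\alpha\chi$, then $\nu$ is a.s. singular. In both cases, a.s.,*

$$\lim_{h\to0}\frac{\log\nu(B(x,h))}{\log h}=\min\Big\{1,\frac{H(\alpha)}{\alpha\chi}\Big\}\qquad\text{for }\nu\text{-almost all }x.$$

The function $H(\alpha)/\alpha$ decreases strictly from $\infty$ to $0$, so there is exactly one critical gain. Before the proofs we consider the two models treated by Embrechts and Walk.

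**First application.** Let $\Psi(t)=M(U+t)$ with $M>0$ and $U$ independent. Assume $E|\log M|<\infty$, $E\log M<0$ and $E\log^+|U|<\infty$. Then (A) holds and $\chi=-E\log M$. If $U$ has a density $g$ with $E\log^+g(U)<\infty$, then

$$P[M(U+x)\in V]\le e^u|V|+P[M<e^{-u/2}]+P[g(U)>e^{u/2}],$$

which is (B). Alternatively, let $U>0$ with $E|\log U|<\infty$, and let $M$ have a density $g$ with $E\log^+g(M)<\infty$. The same estimate, with the roles of $M$ and $U$ exchanged, gives (B) on $\mathbb I=[0,\infty)$. All these perpetuities have the same resolution for given vanishing gains. If, for example, $E\log M=-\log4$, the stationary estimate has a density exactly for $\alpha<1/2$.

**Second application.** Let $\Psi(t)=(t+\xi)_+$ on $[0,\infty)$, where $\xi$ is a service time minus an interarrival time. The stationary waiting time has the law $\pi$ of $\max_{i\ge0}(\xi_1+\dots+\xi_i)$. Let $N$ be the index at which the maximum is attained. These maps are not injective, and the answer now depends on their law.

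**Theorem 3.** *Let $\xi$ be integrable with a density and $E\xi<0$. Let $\alpha_n\sim cn^{-a}$ with $c>0$ and $0<a\le1$. If $j\ge0$ is an integer, $h_n/\alpha_n^j\to0$ and $h_n/\alpha_n^{j+1}\to\infty$, then*

$$D_n(h_n)\longrightarrow P[1\le N\le j]\quad\text{in mean}.$$

## 3. Proof of Theorem 1

**Lemma 1.** a) *$P[p(x,\Psi(x))>e^{2u}]\le e^{-u}+\beta(u)$ for all $x\in\mathbb I$ and $u\ge0$.*

b) *$\|T^j(x,\cdot)-\pi\|\to0$, uniformly for $x$ in bounded subsets of $\mathbb I$.*

*Proof.* a) Apply (B) to $V=\{p(x,\cdot)>e^{2u}\}$, which has measure at most $e^{-2u}$.

b) Let $(x_j)$ be bounded. By (A), the measures $T^{j-1}(x_j,\cdot)$ converge weakly to $\pi$. For $j\ge2$ they satisfy the inequality in (B), and so does $\pi$. By Lusin's theorem, the integrals of every bounded Borel function therefore converge. Apply this to $\min\{p(\cdot,y),K\}$ and let $K\to\infty$. For the densities $g_j$ of $T^j(x_j,\cdot)$ one obtains

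$$\liminf g_j(y)\ge\int p(z,y)\,\pi(dz)=f(y)\quad\text{a.e.}$$

Hence $\|g_j-f\|=2\int(f-g_j)_+\to0$. □

Put $r_k(\sigma):=\sum_{k<i\le n}\sigma_i$. For $\sigma,\tau\in\{0,1\}^n$ let $\rho(\sigma,\tau):=r_k(\sigma)$, where $k$ is the last index at which $\sigma$ and $\tau$ differ, and $k=0$ if $\sigma=\tau$. Let $\varepsilon'$ be an independent copy of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$.

**Lemma 2.** *If $\alpha_n\to0$, then $\sup_nE\Lambda^{\rho(\varepsilon,\varepsilon')}<\infty$ for every $\Lambda\ge1$.*

*Proof.* Choose $k_0$ with $\alpha_i\le1/(2\Lambda)$ for $i>k_0$. Condition on the set of indices with $(\varepsilon_i,\varepsilon_i')\ne(0,0)$. At these indices the pairs are independent, and they equal $(1,1)$ with probability $\alpha_i/(2-\alpha_i)\le\alpha_i$. Reading backwards from $n$ gives $P[\rho\ge k_0+j]\le(2\Lambda)^{-j}$. □

The main step is to show that the light atoms are spread out like $\pi$, whatever their total mass. For $A>1$ let $\mathcal W:=\{\sigma:w(\sigma)<h/A\}$ and

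$$Z_n(h,A):=\Big\|\Delta_h\sum_{\sigma\in\mathcal W}w(\sigma)(\delta_{X_n^\sigma}-\pi)\Big\|.$$

**Lemma 3.** *Under the assumptions of Theorem 1,*

$$\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sup_{0<h\le1}EZ_n(h,A)=0 .$$

*Proof.* Let $\lambda:=E|\log\ell|+1$, $\Lambda:=e^{1+\lambda}$ and $K\ge1$, and let $\ell_i$ belong to $\Psi_i$. Let $\Gamma_\sigma$ be the event that $|X_n^\sigma|\le K$ and that, for every $k$ with $\sigma_k=1$,

$$p(X_{k-1}^\sigma,X_k^\sigma)\le Ke^{r_k(\sigma)},\qquad\prod_{k<i\le n}\ell_i^{\sigma_i}\ge K^{-1}e^{-\lambda r_k(\sigma)}.\tag{4}$$

This event depends only on the maps $\Psi_i$ with $\sigma_i=1$. By Lemma 1a, $P(\Gamma_\sigma^c)$ is at most

$$\gamma(K):=\sup_jT^j(0,[-K,K]^c)+\sum_{r\ge0}\tilde\beta\Big(\frac{r+\log K}2\Big)+P\Big[\inf_{r\ge0}\Big(\lambda r+\sum_{i\le r}\log\ell_i\Big)<-\log K\Big],\tag{5}$$

where $\tilde\beta(u):=e^{-u}+\beta(u)$. Tightness, integrability of $\tilde\beta$ and the strong law give $\gamma(K)\to0$ as $K\to\infty$.

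Let $\sigma\ne\tau$ differ for the last time at $k$, say $\sigma_k=1$ and $\tau_k=0$, and write $\rho=\rho(\sigma,\tau)$. After step $k$ both points are moved by the same maps. Hence on $\Gamma_\sigma\cap\{|X_n^\sigma-X_n^\tau|\le h\}$ we have

$$|\Psi_k(X_{k-1}^\sigma)-X_{k-1}^\tau|\le Ke^{\lambda\rho}h,\qquad p(X^\sigma_{k-1},\Psi_k(X^\sigma_{k-1}))\le Ke^\rho.\tag{6}$$

Conditioning on $\Psi_1,\dots,\Psi_{k-1}$ yields

$$P\big(\Gamma_\sigma\cap\Gamma_\tau\cap\{|X_n^\sigma-X_n^\tau|\le h\}\big)\le2K^2\Lambda^{\rho(\sigma,\tau)}h.\tag{7}$$

Consider the random elements $\phi_\sigma:=1_{\Gamma_\sigma}\Delta_h\delta_{X_n^\sigma}$ of $L_2(\mathbb R)$, and put $\phi:=\sum_{\sigma\in\mathcal W}w(\sigma)\phi_\sigma$. They are nonnegative, and for $h\le1$ they vanish outside $[-K-1,K]$. Since

$$\langle\Delta_h\delta_x,\Delta_h\delta_y\rangle\le h^{-1}1_{\{|x-y|\le h\}},\tag{8}$$

we have $\|\phi_\sigma\|_2^2\le1/h$, and $E\langle\phi_\sigma,\phi_\tau\rangle\le2K^2\Lambda^{\rho(\sigma,\tau)}$ for $\sigma\ne\tau$.

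Choose $m=m(n)$ such that

$$\sum_{m<i\le n}\alpha_i\to\infty,\qquad\sum_{m<i\le n}\alpha_i^2\to0 .$$

To see that this is possible, fix $t$ and take the largest $m$ for which the first sum is at least $t$. Then $m\to\infty$, and the second sum is at most $(t+1)\sup_{i>m}\alpha_i\to0$. Now let $t$ grow slowly with $n$.

Let $\mathcal F_m$ be generated by $\Psi_1,\dots,\Psi_m$. If $\sigma_i\tau_i=0$ for all $i>m$, then $\phi_\sigma$ and $\phi_\tau$ are conditionally independent given $\mathcal F_m$. For all other pairs, nonnegativity bounds the expected conditional covariance by $E\langle\phi_\sigma,\phi_\tau\rangle$. Therefore

$$\begin{aligned}E\|\phi-E(\phi|\mathcal F_m)\|_2^2&\le\frac1h\sum_{\sigma\in\mathcal W}w(\sigma)^2+2K^2E\big[\Lambda^{\rho(\varepsilon,\varepsilon')};\ \varepsilon_i=\varepsilon_i'=1\text{ for some }i>m\big]\\&\le\frac1A+2K^2\big(E\Lambda^{2\rho(\varepsilon,\varepsilon')}\big)^{1/2}\Big(\sum_{m<i\le n}\alpha_i^2\Big)^{1/2}=\frac1A+o(1),\end{aligned}$$

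uniformly in $h$, by Lemma 2.

Removing the indicators $1_{\Gamma_\sigma}$ changes each of $\phi$ and $E(\phi|\mathcal F_m)$ by at most $\gamma(K)$ in expected $L_1$-norm. The conditional law of $X_n^\sigma$ given $\mathcal F_m$ is $T^{r_m(\sigma)}(X_m^\sigma,\cdot)$. By tightness and Lemma 1b,

$$\kappa(r):=\sup_j\int T^j(0,dx)\,\|T^r(x,\cdot)-\pi\|\longrightarrow0\qquad(r\to\infty).$$

Since $\Delta_h$ does not increase the variation norm, we conclude that

$$EZ_n(h,A)\le2\gamma(K)+(2K+1)^{1/2}\big(A^{-1}+o(1)\big)^{1/2}+E\kappa(r_m(\varepsilon)).$$

Here $r_m(\varepsilon)\to\infty$ in probability. Let $n$, $A$ and $K$ tend to infinity, in this order. □

*Proof of Theorem 1.* Let $Q(Z):=\sup_xP[x\le Z\le x+2\log A]$. The Kolmogorov–Rogozin inequality (Esseen (1966)) states that $Q(\sum Z_k)\le C\big(\sum(1-Q(Z_k))\big)^{-1/2}$ for independent $Z_k$, with an absolute constant $C$. For large $k$, the two values of the $k$th summand of $J_n$ are more than $2\log A$ apart, so its term in this sum is $\alpha_k$. Hence

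$$\theta_n(A):=Q(J_n)\longrightarrow0\quad\text{for every }A>1.$$

For the lower bound put $\omega(u):=\sup\{\pi(V):|V|\le u\}$, which tends to $0$ with $u$. At most $1/(Ah)$ patterns have $w(\sigma)\ge Ah$. The union $V$ of the corresponding intervals $[X_n^\sigma-h,X_n^\sigma)$ has measure at most $1/A$, and $\int_V\Delta_h\mu_n\ge G_n(Ah)$. Since $\Delta_h\pi$ is an average of translates of $f$, we obtain, for all $h$,

$$D_n(h)\ge G_n(Ah)-\omega(1/A)\ge G_n(h)-\theta_n(A)-\omega(1/A).\tag{9}$$

For the upper bound, splitting (3) along $\mathcal W$ gives

$$D_n(h)\le G_n(h/A)+Z_n(h,A).\tag{10}$$

To make this uniform, let $h'\le h$ and $j=\lfloor h/h'\rfloor$. For a signed measure $\zeta$, the function $\Delta_{jh'}\zeta$ is an average of translates of $\Delta_{h'}\zeta$, and $\|\Delta_h\zeta-\Delta_{jh'}\zeta\|\le2\|\zeta\|h'/h$. Thus

$$D_n(h)\le D_n(h')+2h'/h.\tag{11}$$

Fix an integer $q$. For $1\le i\le q$ let $h_i\le1$ be the largest $h$ with $G_n(h)\ge i/q$. Then $G_n(h_i/A^2)\le i/q+\theta_n(A)$. If $h<h_q$, then $D_n(h)\le1=G_n(h)$. Otherwise let $i$ be minimal with $h_i\le h$, so that $G_n(h)\ge(i-1)/q$. Use (11) with $h'=h_i/A$, and then (10). It follows that

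$$\sup_h\big(D_n(h)-G_n(h)\big)\le\frac1q+\theta_n(A)+\frac2A+\sum_{i=1}^qZ_n(h_i/A,A).$$

Take expectations and let $n$, $A$ and $q$ tend to infinity, in this order. With Lemma 3 and (9) this proves the first assertion. The second follows because $\|\Delta_h\pi-f\|\to0$ as $h\to0$. □

## 4. Proofs of Theorems 2 and 3

We shall twice use the following standard fact. If $(u_k)$ is a stationary real sequence, then

$$E(u_0-u_1)_+=E(u_0-u_1)_-.\tag{12}$$

This is clear for bounded $u_k$. In general, truncate $u_k$ at $\pm K$ and use monotone convergence.

*Proof of Theorem 2.* We number the maps backwards in time. Write $H=H(\alpha)$, $\boldsymbol\Psi=(\Psi_k)_{k\ge1}$ and $\Phi_k:=\Psi_k^{\varepsilon_k}$. By Elton's theorem the limits

$$Y_k:=\lim_{j\to\infty}\Phi_{k+1}\circ\dots\circ\Phi_j(0),\qquad k\ge0,$$

exist a.s. Each $Y_k$ has law $\pi$ and is independent of $(\Psi_i,\varepsilon_i)_{i\le k}$, and $Y_{k-1}=\Phi_k(Y_k)$. The sequence $(\Psi_k,\varepsilon_k,Y_k)$ is stationary and ergodic.

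Let $\nu_k$ be the conditional law of $Y_k$ given $\boldsymbol\Psi$, and put $\nu:=\nu_0$. The conditional law of $\Phi_1\circ\dots\circ\Phi_n(0)$ is distributed as $\mu_n$ and converges weakly to $\nu$ a.s. Moreover,

$$\nu_{k-1}=(1-\alpha)\nu_k+\alpha\,\nu_k\circ\Psi_k^{-1}.\tag{13}$$

Put $w_k:=w(\varepsilon_1,\dots,\varepsilon_k)$, so that $k^{-1}\log w_k\to-H$ a.s. Let $\ell_k^\delta$ and $L_k^\delta$ be the infimum and supremum of $(\Phi_k(y)-\Phi_k(Y_k))/(y-Y_k)$ over $y\in\mathbb I$ with $0<|y-Y_k|\le\delta$. By dominated convergence, $E\log\ell_k^\delta$ and $E\log L_k^\delta$ tend to $-\alpha\chi$ as $\delta\to0$. Fix a small $\eta>0$, and choose $\delta$ so that both expectations differ from $-\alpha\chi$ by less than $\eta$.

*Absolute continuity and the lower bound on the dimension.* Put $\lambda:=\alpha\chi+\eta$. Let $\Gamma$ be the event that, for all $k\ge1$,

$$\prod_{i\le k}\ell_i^\delta\ge K^{-1}e^{-\lambda k},\qquad w_k\le Ke^{-(H-\eta)k},\qquad\varepsilon_k\,p(Y_k,Y_{k-1})\le Ke^{\eta k}.$$

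By the ergodic theorem, Lemma 1a and the Borel–Cantelli lemma, $P(\Gamma)\uparrow1$ as $K\to\infty$.

Define $Y_k'$ and $\Gamma'$ from the same maps and an independent copy $\varepsilon'$ of the whole sequence $\varepsilon$. Put $d_i:=|Y_i-Y_i'|$. Condition on $\varepsilon$ and $\varepsilon'$, and let $k$ be the first index at which they differ, say $\varepsilon_k=1$ and $\varepsilon_k'=0$. For $i<k$, monotonicity of $\Phi_i$ gives $d_{i-1}\ge\ell_i^\delta\min\{d_i,\delta\}$. Hence, on $\Gamma$,

$$d_0\ge K^{-1}e^{-\lambda k}\min\{d_{k-1},\delta\},\qquad d_{k-1}=|\Psi_k(Y_k)-Y_k'|.$$

The map $\Psi_k$ is independent of $(Y_k,Y_k')$. If $Ke^{\lambda k}h<\delta$, the argument for (7) bounds the conditional probability of $\Gamma\cap\Gamma'\cap\{d_0\le h\}$ by $2K^2e^{(\lambda+\eta)k}h$. Otherwise that probability is at most $1\le Ke^{\lambda k}h/\delta$. In both cases it is at most $(Ce^{(\lambda+\eta)k}h)^s$ for every $s\in(0,1]$.

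The probability that $\varepsilon$ and $\varepsilon'$ agree before $k$ and that $w_{k-1}$ obeys its bound is at most $Ke^{-(H-\eta)(k-1)}$. Sum over $k$, and put $\nu^\Gamma:=P[\{Y_0\in\cdot\}\cap\Gamma\,|\,\boldsymbol\Psi]$. If $s(\alpha\chi+2\eta)<H-\eta$, we obtain

$$E\int\nu^\Gamma(B(x,h))\,\nu^\Gamma(dx)\le C'h^s\qquad\text{for all }h>0.\tag{14}$$

If $H>\alpha\chi$, one may take $s=1$. By Fatou's lemma, $\liminf_{h\to0}\nu^\Gamma(B(x,h))/h<\infty$ for $\nu^\Gamma$-almost all $x$. This implies that $\nu^\Gamma$ is absolutely continuous (Mattila (1995), Theorem 2.12). Since $\nu^\Gamma\uparrow\nu$, so is $\nu$.

In general, summing (14) over dyadic $h$ gives $\nu^\Gamma(B(x,h))=O(h^t)$ for every $t<s$ and $\nu^\Gamma$-almost all $x$. By the differentiation theorem, $\nu^\Gamma(B(x,h))/\nu(B(x,h))$ has a positive limit at $\nu^\Gamma$-almost all $x$. Let $K\to\infty$ and then $\eta\to0$. The lower limit in the theorem is at least $\min\{1,H/(\alpha\chi)\}$.

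*The upper bound on the dimension.* For $u_k:=\log(1+|Y_k|)$, condition (A) shows that $(u_0-u_1)_+$ is integrable. By (12) and the ergodic theorem, $u_k/k\to0$ a.s.

Cover $[-e^{\eta k},e^{\eta k}]$ by at most $3e^{2\eta k}$ intervals of length $e^{-\eta k}$. The probability that $Y_k$ lies in one of $\nu_k$-measure less than $e^{-3\eta k}$ is at most $3e^{-\eta k}$. Hence, a.s. for large $k$,

$$\nu_k(B(Y_k,e^{-\eta k}))\ge e^{-3\eta k}.$$

Since $E\log L_1^\delta<0$, the ergodic theorem gives $\max_{0\le j\le k}\prod_{j<i\le k}L_i^\delta=e^{o(k)}$. So for large $k$ the successive images of $B(Y_k,e^{-\eta k})\cap\mathbb I$ under $\Phi_k,\dots,\Phi_1$ stay within $\delta$ of the points $Y_i$. The last image lies in $B(Y_0,e^{-(\alpha\chi-\eta)k})$. By (13), for large $k$,

$$\nu(B(Y_0,e^{-(\alpha\chi-\eta)k}))\ge w_ke^{-3\eta k}\ge e^{-(H+4\eta)k}.$$

Thus the upper limit in the theorem is at most $H/(\alpha\chi)$. For every finite measure on the line it is also at most $1$ almost everywhere.

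*Singularity.* Let $\mathcal A_k$ be the event that $\nu_k(B(Y_k,h))/h\to\infty$ as $h\to0$. By (13) and Lipschitz continuity, $\mathcal A_1\subset\mathcal A_0$. Stationarity and ergodicity give $P(\mathcal A_0)\in\{0,1\}$. So $\nu$ is either a.s. singular or a.s. absolutely continuous.

Assume the latter, and let $f_k$ be the density of $\nu_k$, defined by differentiation. By (13) and a change of variables, the conditional probability given $(\boldsymbol\Psi,Y_0)$ of the realized value of $\varepsilon_1$ is

$$q=\frac{w_1f_1(Y_1)}{\Phi_1'(Y_1)f_0(Y_0)}\in(0,1].$$

With $u_k:=\log f_k(Y_k)$ this reads $u_0-u_1=\log w_1-\log\Phi_1'(Y_1)-\log q$. The negative part is integrable, so (12) yields

$$H-\alpha\chi=E\log(1/q).$$

If $H\le\alpha\chi$, then $q=1$ a.s. Thus $(\boldsymbol\Psi,Y_0)$ determines $\varepsilon_1$, hence $Y_1$, and inductively $\varepsilon_1,\dots,\varepsilon_k$. Compare the pattern of $k$ zeros with the pattern of $k$ ones. The measures $\nu_k$ and $\nu_k\circ(\Psi_1\circ\dots\circ\Psi_k)^{-1}$ must be mutually singular. The second is absolutely continuous, so it gives mass zero to $\{f_k>0\}$.

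Average over $\Psi_1,\dots,\Psi_k$, which are independent of $\nu_k$, and use stationarity. One obtains $(\nu T^k)\{f_0>0\}=0$ a.s. for every $k$. By Lemma 1b, $\pi\{f_0>0\}=0$ a.s., so $\nu\{f>0\}=0$ a.s. This contradicts $E\nu=\pi$. □

*Proof of Theorem 3.* Fix an integer $d>j$ and $t>0$. Let $m$ be maximal with $\sum_{m<k\le n}\alpha_k\ge t$. Then $n-m=O(1/\alpha_n)$, and $\alpha_k=O(\alpha_n)$ for $m<k\le n$.

Let $k_1>k_2>\dots$ be the indices $k\le n$ with $\varepsilon_k=1$. The point $X_n^\varepsilon$ is the maximum of the partial sums $\Sigma_i:=\xi_{k_1}+\dots+\xi_{k_i}$, including $\Sigma_0=0$. Let $v$ be the law of $\mathbf k=(k_1,\dots,k_d)$ given that at least $d$ of the indices exceed $m$. The probability of this condition tends to $P[\text{Poisson}(t)\ge d]$, so $v(\mathbf k)=O(\alpha_n^d)$.

By counting, two independent vectors with law $v$ share an index with probability $O(\alpha_n)$. They have the same first $i$ entries with probability $O(\alpha_n^i)$. Put

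$$\mu^{(i)}:=\sum_{\mathbf k}v(\mathbf k)\,1\Big\{\Sigma_i=\max_{0\le l\le d}\Sigma_l\Big\}\,\delta_{\Sigma_i},\qquad\pi^{(i)}:=E\mu^{(i)}\qquad(0\le i\le d).$$

The measure $\pi^{(i)}$ does not depend on $n$, and it is absolutely continuous for $i\ge1$. Replacing $\mu_n$ by $\sum_i\mu^{(i)}$ and $\pi$ by $\sum_i\pi^{(i)}$ changes $D_n$, in mean, by at most

$$P[\text{Poisson}(t)<d]+2P[N>d]+o(1).\tag{15}$$

The total mass of each $\mu^{(i)}$ has variance $O(\alpha_n)$. In particular, $E\|\mu^{(0)}-\pi^{(0)}\|\to0$.

Let $i>j$, and let $g$ be the density of $\xi$. Keep only the terms of $\mu^{(i)}$ with $|\xi_{k_l}|\le K$ and $g(\xi_{k_l})\le K$ for all $l\le d$. The expected mass removed tends to $0$ as $K\to\infty$, uniformly in $n$. Terms without a common index are independent. If two vectors differ in their first $i$ entries, some $\xi_k$ occurs in only one of the two sums $\Sigma_i$. The probability that both terms are kept and lie within $h_n$ of each other is then at most $2Kh_n$.

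By (8), the truncated version of $\Delta_{h_n}\mu^{(i)}$ has $L_2$-variance $O(K\alpha_n+\alpha_n^i/h_n)\to0$. Its support is bounded. Hence $E\|\Delta_{h_n}(\mu^{(i)}-\pi^{(i)})\|\to0$.

Finally, $\sum_{1\le i\le j}\mu^{(i)}$ has $O(\alpha_n^{-j})$ atoms. Its difference quotient therefore lives on a set of measure $O(h_n\alpha_n^{-j})\to0$, on which the integral of $\Delta_{h_n}\sum_{1\le i\le j}\pi^{(i)}$ tends to $0$. Half the $L_1$-distance between these two functions thus tends to $\sum_{1\le i\le j}\|\pi^{(i)}\|$. This number differs from $P[1\le N\le j]$ by at most $P[N>d]$. In view of (15), it remains to let $t\to\infty$ and then $d\to\infty$. □

## 5. Choice of gains and averaging

By Corollary 1, slowly decreasing gains give the finer resolution. Such gains are usually combined with averaging (Polyak (1990)), as in Section 4 of Embrechts and Walk (2000). Let

$$\alpha_n\sim cn^{-a}\quad(c>0,\ 0<a<1),\qquad\bar\mu_n:=\frac1n\sum_{k=1}^n\mu_k,\qquad\bar D_n(h):=\tfrac12\|\Delta_h(\bar\mu_n-\pi)\|.$$

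The measures $\mu_1,\dots,\mu_n$ together have at most $1/(nh)$ patterns of weight at least $n^2h$. The argument for (9), together with convexity, gives

$$\frac1n\sum_{k\le n}G_k(n^2h)-\omega(1/n)\le\bar D_n(h)\le\frac1n\sum_{k\le n}D_k(h).\tag{16}$$

The first consequence is that averaging removes the cutoff.

**Corollary 2.** *Assume (A) and (B). If $\log(1/h_n)\sim xH_n$ with $x>0$, then $\bar D_n(h_n)\to\min\{1,x^{1/(1-a)}\}$ in mean.*

*Proof.* For $0<u\le1$, $J_{\lfloor un\rfloor}/H_n\to u^{1-a}$ in probability. Also $\log n=o(H_n)$. By Theorem 1, the left side of (16) and the expectation of the right side both tend to the stated limit. □

On the other hand, averaging gives the parametric rate on a very wide range of scales.

**Theorem 4.** *Assume (A). Let $\mathbb I$ be compact, let $E\ell^{-1}<\infty$, and let $T$ have a density bounded by a constant $p^*$. If $0<b<(1-a)/2$, then*

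$$\sup_{\exp(-n^b)\le h\le1}E\bar D_n(h)=O(n^{-1/2}).$$

*If $b>(1-a)/2$, then $n^{1/2}\bar D_n(\exp(-n^b))\to\infty$.*

**Remark concerning Theorem 4.** In the first application let $0<M_*\le M\le M^*<1$, and let $U$ be bounded with a bounded density. Theorem 4 applies on a sufficiently large compact interval, and the bias is negligible without any smoothness assumption.

Indeed, the characteristic functions satisfy $\varphi_S(u)=E\prod_{i\ge1}\varphi_U(M_1\cdots M_iu)$, and $\sup_{|u|\ge1}|\varphi_U(u)|<1$. At least $\log|u|/\log(1/M_*)-2$ of the factors with $i\ge2$ have an argument of modulus at least $1$. Thus, for some $s\in(0,1]$,

$$|\varphi_S(u)|^2\le C|u|^{-2s}E|\varphi_U(Mu)|^2\qquad(|u|\ge1).$$

Since $\varphi_U\in L_2$, Plancherel's theorem and the bounded support give $\|\Delta_h\pi-f\|=O(h^s)$. Consequently, for $h_n=\exp(-n^b)$ and $0<b<(1-a)/2$,

$$E\int|\Delta_{h_n}\bar\mu_n(t)-f(t)|\,dt=O(n^{-1/2}).$$

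*Proof of Theorem 4.* Let $b<(1-a)/2$, $\exp(-n^b)\le h\le1$ and $m:=\lceil n^{1/2}\rceil$. Constants do not depend on $n$ or $h$. Let $\Lambda:=E\ell^{-1}\ge1$. No truncation is now needed in the argument for (7), and distinct $\sigma,\tau\in\{0,1\}^k$ satisfy

$$P[|X_k^\sigma-X_k^\tau|\le h]\le2p^*\Lambda^{\rho(\sigma,\tau)}h.$$

Applying one further map $\Psi_{k+1}$ costs a factor $\Lambda$. For $k\ge m$ and large $n$,

$$\sum_{\sigma\in\{0,1\}^k}w(\sigma)^2=\prod_{i\le k}\big(1-2\alpha_i(1-\alpha_i)\big)\le h.$$

By (8) and Lemma 2 it follows that

$$E\|\Delta_h\mu_k\|_2^2+E\|\Delta_h(\mu_k\circ\Psi_{k+1}^{-1})\|_2^2\le C\qquad(k\ge m).\tag{17}$$

By Lemma 1b and compactness, some power of $T$ halves the norm of every signed measure $\zeta$ on $\mathbb I$ of total mass zero. Also $\|\zeta T\|_2\le p^*|\mathbb I|^{1/2}\|\zeta\|$. Hence, for some $\vartheta\in(0,1)$,

$$\|\Delta_h(\zeta T^r)\|_2\le C\vartheta^r(\|\zeta\|+\|\Delta_h\zeta\|_2),\qquad r\ge0.$$

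Let $I$ be the identity kernel, and put

$$\mathcal Q_k:=\sum_{j=k}^n\ \prod_{k<i\le j}\big((1-\alpha_i)I+\alpha_iT\big).$$

Expanding the products and using $\sum_{j\ge k}\prod_{k<i\le j}(1-(1-\vartheta)\alpha_i)\le C/\alpha_k$, we get

$$\|\Delta_h(\zeta\mathcal Q_k)\|_2\le C\alpha_k^{-1}(\|\zeta\|+\|\Delta_h\zeta\|_2).\tag{18}$$

The signed measures $\zeta_k:=\mu_{k-1}\circ\Psi_k^{-1}-\mu_{k-1}T$ are martingale differences of total mass zero. From (2),

$$\sum_{j=m}^n(\mu_j-\pi)=(\mu_m-\pi)\mathcal Q_m+\sum_{k=m+1}^n\alpha_k\zeta_k\mathcal Q_k.$$

After applying $\Delta_h$, the terms on the right are orthogonal. The densities of $\pi$ and $\mu_{k-1}T$ are bounded by $p^*$. So by (17) and (18) the expected squared $L_2$-norm of the sum is at most $C(\alpha_m^{-2}+n)=O(n)$. Its support has length at most $|\mathbb I|+1$, so its expected $L_1$-norm is $O(n^{1/2})$. The terms with $j<m$ contribute at most $2m$. Division by $n$ proves the first assertion.

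Now let $b>(1-a)/2$ and $h=\exp(-n^b)$. Choose $b'\in(1/2,1)$ with $b'(1-a)<b$. Uniformly for $k\le n^{b'}$, Markov's inequality gives

$$G_k(n^2h)\ge1-\frac{H_k}{n^b-2\log n}\longrightarrow1.$$

Since $f\le p^*$, (16) yields $\bar D_n(h)\ge(1-o(1))n^{b'-1}-p^*/n$. This proves the second assertion. □
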